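\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newenvironment{Proof}{\par\medskip\noindent{\em Proof.} }{\hfill$\square$\par\medbreak}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\din}{d_{\rm in}}
\newcommand{\dout}{d_{\rm out}}
\newcommand{\egen}{\varepsilon_{\rm gen}}

\title{A short proof of generalization error bounds\\
for two-layer networks with Lipschitz loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the generalization error bounds
of Nguwi and Privault for two-layer neural networks trained by the
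stochastic gradient method. These bounds have order $n^{-1/2}$ for an
independent $n$-sample and order $n^{-1/D}$ under arbitrary dependence,
where $D$ is the sum of the input and output dimensions. The original
proof of the second bound rests on the Wasserstein estimates of Fournier
and Guillin. We replace them with one application of the fundamental
theorem of calculus, which shows that the loss is close to an affine
function of a fixed feature vector. Both rates then follow from the
variance of a sample mean. The constants are explicit, and the condition
$D\geq5$ is weakened to $D\geq3$.
\end{abstract}

\section{Introduction}

The generalization of a neural network is commonly controlled through the
norms of its weights, see e.g.\ \cite{grs}, \cite{vss} and \cite{lx}.
For two-layer networks with a Lipschitz, possibly unbounded, loss
function, Nguwi and Privault \cite{np} have obtained bounds that involve
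only quantities known before training. The purpose of this note is to
prove their bounds by elementary calculus.

\medskip

Let $Z_i=(X_i,Y_i)$, $1\leq i\leq n$, be independent samples from a
distribution $\rho$ on $\real^{\din}\times\real^{\dout}$, and set
$D:=\din+\dout$. Given a loss function $l$ and an activation function
$\sigma$, the loss at $(x,y)$ of the network with weights
$v\in\real^{\din\times d}$, $w\in\real^{d\times\dout}$ is
$$
 g_{v,w}(x,y):=l\big(w^\top\sigma(v^\top x),y\big).
$$
If $(V(T),W(T))$ are the weights after $T$ steps of the Stochastic
Gradient Method (SGM), we write $G:=g_{V(T),W(T)}$, and the generalization
error is
$$
 \egen:=\int G\,d\rho-\frac1n\sum_{i=1}^nG(Z_i).
$$
With the constant $M$ of Proposition~\ref{moments} below, we show in
Propositions~\ref{indep} and~\ref{dep} that
\begin{align}
 \E[|\egen|]&\leq\frac{1+M}{\sqrt n}
 &&\text{if the sample is independent of the weights,}
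 \label{main1}\\
 \E[|\egen|]&\leq\Big(4+\frac4{D-2}\Big)\frac{\sqrt{1+M^2}}{n^{1/D}}
 &&\text{under any dependence, if $D\geq3$.}
 \label{main2}
\end{align}
These inequalities contain the main result of \cite{np}, which consists of
Propositions~4.1 and~5.1 there, after a necessary correction of one
misprinted constant, see Section~\ref{sec:constants}. The accompanying
deviation inequalities are recovered in Propositions~\ref{indep2}
and~\ref{dep2}.

\medskip

The difficulty lies in \eqref{main2}, since $G$ may depend on the sample.
In \cite{np} it is resolved by quoting the rate of convergence of empirical
measures in Wasserstein distance from \cite{fg}, where it is proved by a
multiscale coupling, see also \cite{dudley}. The shortest proofs of this
rate that we know for an arbitrary law on a cube are those of
\cite[\S2]{kloeckner} and \cite[\S\S2--5]{bl}. The first expands the test
function over nested dyadic partitions, estimates the mass of every cell,
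sums over the levels and optimizes the depth. The second transfers the
problem to the torus, uses Fourier series and heat kernel smoothing, and
estimates a lattice sum. See also \cite{divol} for densities bounded above
and below.

\medskip

In Proposition~\ref{uniform} we instead average the test function over a
shrunken copy of the data domain, and differentiate with respect to the
shrinking ratio. By convexity the copy stays inside the domain, so that no
partition, basis, periodization or coupling is needed. What remains to be
computed is one affine change of variables and the integral of $s^{-D/2}$.
This yields directly the second moment required for \eqref{main2}, with a
constant that is bounded in $D$.

\medskip

Several ideas are borrowed. The recursion for the norms of the weights,
the conditioning argument for \eqref{main1}, and the reduction of
\eqref{main2} to a uniform bound over Lipschitz functions come from
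\cite{np}, and are proved again here. Approximating the test function by a
linear expression in fixed functions is the principle of \cite{kloeckner}.
Smoothing followed by a Cauchy--Schwarz inequality against the gradient is
used in \cite{bl}, see also \cite{ast} and \cite{chm}. Our identity
\eqref{linear} is a truncation of Sobolev's classical integral
representation on a convex set, cf.\ the proof of \cite[Lemma~7.16]{gt}.
The contribution of this note is the observation that this truncation
performs the smoothing and the linearization in a single step. We do not
claim that the exponent $1/D$ is optimal for networks: Rademacher
complexity methods give rates close to $n^{-1/2}$ on norm-constrained
classes, see \cite{grs}, \cite{vss}, \cite{lx}.

\medskip

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:moments}
bounds the weights. Inequalities \eqref{main1} and \eqref{main2} are proved
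in Sections~\ref{sec:indep} and~\ref{sec:dep}, and
Section~\ref{sec:constants} matches our constants with those of \cite{np}.

\section{Preliminaries and notation}
\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, and
$\norm{\cdot}\leq\norm{\cdot}_F$ for the spectral and Frobenius norms of a
matrix. The data domain is the convex set
$$
 K:=\{(x,y)\in\real^{\din}\times\real^{\dout}\ :\ |x|\leq1,\ |y|\leq1\}.
$$

\subsubsection*{SGM dynamics}

Given a regularization parameter $\lambda>0$ and batches
$(Z^{(t)}_i)_{1\leq i\leq k}$ of samples from $\rho$, the weights are
updated for $0\leq t<T$ by
\begin{equation}
\label{sgm}
\begin{aligned}
 V(t+1)&=(1-\lambda\eta_V(t))V(t)
 -\frac{\eta_V(t)}k\sum_{i=1}^k\nabla_vg_{V(t),W(t)}\big(Z_i^{(t)}\big),\\
 W(t+1)&=(1-\lambda\eta_W(t))W(t)
 -\frac{\eta_W(t)}k\sum_{i=1}^k\nabla_wg_{V(t),W(t)}\big(Z_i^{(t)}\big).
\end{aligned}
\end{equation}
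The following hypotheses are those of \cite{np}, and are in force
throughout.

\begin{assumption}
\label{hyp}
\leavevmode
\begin{itemize}
\item The measure $\rho$ is carried by $K$.
\item The functions $l:\real^{\dout}\times\real^{\dout}\to\real$ and
 $\sigma:\real\to\real$ are ${\cal C}^1$ and $1$-Lipschitz, with
 $l(y,y)=0$ for $|y|\leq1$ and $\sigma(0)=0$. On vectors, $\sigma$ acts
 coordinatewise.
\item The entries of $V(0)$ are independent ${\cal N}(0,\kappa/d)$
 variables, where $\kappa=2$, and $\eta_V(t)=\eta(t)\in[0,1/\lambda]$.
\item One of the following two cases holds.
 \begin{enumerate}[a)]
 \item Frozen output layer: $\eta_W(t)=0$, and $W(t)=w$ is a fixed matrix.
 \item Trained output layer: $\eta_W(t)=\eta(t)$, and the entries of $W(0)$
  are independent ${\cal N}(0,\kappa/\dout)$ variables.
 \end{enumerate}
\end{itemize}
\end{assumption}
We abbreviate
$$
 p_T:=\prod_{t=0}^{T-1}(1-\lambda\eta(t)),\qquad
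 q_T:=\prod_{t=0}^{T-1}(1+(1-\lambda)\eta(t)).
$$

\subsubsection*{Sample means}

For a bounded measurable function $h$ on $K$, scalar or vector-valued, let
$$
 \nu_n(h):=\int_Kh\,d\rho-\frac1n\sum_{i=1}^nh(Z_i),
$$
so that $\egen=\nu_n(G)$. When $h$ is not random, $\nu_n(h)$ is the mean of
$n$ independent centered variables, hence
\begin{equation}
\label{var}
 \E\big[|\nu_n(h)|^2\big]\leq\frac1n\int_K|h|^2\,d\rho.
\end{equation}

\subsubsection*{Concentration inequalities}

The next two classical facts, valid for $\tau>0$, serve only for the
deviation inequalities, and play no part in \eqref{main1}--\eqref{main2}.
If $F=F(Z_1,\ldots,Z_n)$ varies by at most $2b/n$ when any one argument is
changed, then by \cite{mcd},
\begin{equation}
\label{mcd}
 \P\big(F>\E[F]+b\tau/\sqrt n\,\big)\leq e^{-\tau^2/2}.
\end{equation}
If $\Gamma$ is an $N\times N'$ matrix with independent ${\cal N}(0,1)$
entries, then by \cite[Theorem~II.13]{ds},
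\begin{equation}
\label{gauss}
 \P\big(\norm{\Gamma}>\sqrt N+\sqrt{N'}+\tau\big)\leq e^{-\tau^2/2}.
\end{equation}

\section{SGM moment bounds}
\label{sec:moments}

Training enters the argument only through the random variable
$A:=\norm{V(T)}\,\norm{W(T)}$.

\begin{prop}
\label{moments}
On $K$ we have $|G|\leq1+A$ and $|\nabla G|\leq\sqrt{1+A^2}$. Moreover
$\E[A^2]\leq M^2$, where
\begin{enumerate}[a)]
\item $M:=p_T\norm{w}_F\sqrt{\kappa\din}+(1-p_T)\norm{w}_F^2/\lambda$
 if the output layer is frozen,
\item $M:=\kappa(\din+d)\,q_T^2$ if the output layer is trained.
\end{enumerate}
\end{prop}
\begin{Proof}
The vector $w^\top\sigma(v^\top x)$ vanishes at $x=0$ and is
$\norm{v}\norm{w}$-Lipschitz in $x$. As $l$ is $1$-Lipschitz and
$l(y,y)=0$, the bounds on $G$ and $\nabla G$ follow. For $|x|\leq1$, the
same vector is $\norm{w}$-Lipschitz in $v$ and $\norm{v}$-Lipschitz in $w$
for the Frobenius norm. Thus $\norm{\nabla_vg_{v,w}}_F\leq\norm{w}$ and
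$\norm{\nabla_wg_{v,w}}_F\leq\norm{v}$ on $K$, and \eqref{sgm} gives
\begin{align*}
 \norm{V(t+1)}&\leq(1-\lambda\eta_V(t))\norm{V(t)}+\eta_V(t)\norm{W(t)},\\
 \norm{W(t+1)}&\leq(1-\lambda\eta_W(t))\norm{W(t)}+\eta_W(t)\norm{V(t)}.
\end{align*}
$a)$ Subtracting $\norm{w}/\lambda$ from the first line and iterating, we
get $\norm{V(T)}-\norm{w}/\lambda\leq p_T(\norm{V(0)}-\norm{w}/\lambda)$.
Since $0\leq p_T\leq1$, this implies
\begin{equation}
\label{Aa}
 A\leq p_T\norm{w}_F\norm{V(0)}+(1-p_T)\norm{w}_F^2/\lambda.
\end{equation}
Now use $\E[\norm{V(0)}_F^2]=\kappa\din$ and the triangle inequality in
$L^2(\P)$.

\smallskip\noindent
$b)$ Adding the two lines and iterating, we get
$\norm{V(T)}+\norm{W(T)}\leq q_T(\norm{V(0)}+\norm{W(0)})$, whence
\begin{equation}
\label{Ab}
 A\leq\tfrac14\big(\norm{V(T)}+\norm{W(T)}\big)^2
 \leq\tfrac12q_T^2\big(\norm{V(0)}^2+\norm{W(0)}^2\big).
\end{equation}
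The last bracket is at most the sum of $\xi^2$ over all entries $\xi$ of
$V(0)$ and $W(0)$. Each $\xi^2$ has $L^2(\P)$ norm $\sqrt3\,{\rm Var}[\xi]$,
and the variances add up to $\kappa(\din+d)$. Hence
$\E[A^2]^{1/2}\leq\sqrt3M/2\leq M$.
\end{Proof}

\section{Independent samples}
\label{sec:indep}

Here the sample $(Z_i)_{1\leq i\leq n}$ is taken independent of
$(V(T),W(T))$. This is the form in which independence is used in \cite{np}.
It holds when the sample is independent of the batches, the initial weights
being drawn independently of all data.

\begin{prop}
\label{indep}
If the sample is independent of $(V(T),W(T))$, then in both cases $a)$ and
$b)$,
$$
 \E[|\egen|]\leq\frac{1+M}{\sqrt n},\qquad n\geq1.
$$
\end{prop}
\begin{Proof}
Conditionally on the weights, \eqref{var} applies to $G$ and gives
$\E[|\egen|\mid V(T),W(T)]\leq(1+A)/\sqrt n$. It remains to note that
$\E[A]\leq M$.
\end{Proof}

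For the deviation inequalities, fix $\zeta\in(0,1)$ and set
$$
 \tau:=\sqrt{2\log\frac4\zeta},\quad
 \alpha:=\sqrt{\frac\kappa d}\big(\sqrt{\din}+\sqrt d+\tau\big),\quad
 \beta:=\sqrt{\frac\kappa{\dout}}\big(\sqrt d+\sqrt{\dout}+\tau\big).
$$
Let $M_\zeta$ be the right-hand side of \eqref{Aa} in case $a)$, and of
\eqref{Ab} in case $b)$, with $\alpha$ and $\beta$ in place of
$\norm{V(0)}$ and $\norm{W(0)}$. Since $e^{-\tau^2/2}=\zeta/4$, the bound
\eqref{gauss} shows that
\begin{equation}
\label{tail}
 \P(A>M_\zeta)\leq\zeta/2.
\end{equation}

\begin{prop}
\label{indep2}
If the sample is independent of $(V(T),W(T))$, then in both cases $a)$ and
$b)$, with probability at least $1-\zeta$,
$$
 |\egen|\leq(1+M_\zeta)\sqrt{\frac2n\log\frac4\zeta}.
$$
\end{prop}
\begin{Proof}
Conditionally on the weights, apply \eqref{mcd} to $\pm\nu_n(G)$ with
$b=1+A$. This gives $\P(|\egen|>(1+A)\tau/\sqrt n)\leq\zeta/2$, which we
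combine with \eqref{tail}.
\end{Proof}

\section{Dependent samples}
\label{sec:dep}

The weights may now depend on $(Z_i)_{1\leq i\leq n}$ in any way. Let
$$
 \Delta_n:=\sup\big\{|\nu_n(h)|\ :\ h\in{\cal C}^1(\real^D),\
 |\nabla h|\leq1\text{ on }K\big\}.
$$
As $K$ is convex, such functions $h$ are $1$-Lipschitz on $K$. Therefore
$\Delta_n$ is $(1/n)$-Lipschitz in each $Z_i$, and in particular
measurable. The next proposition is the key step.

\begin{prop}
\label{uniform}
Let $D\geq3$ and $c_D:=4+4/(D-2)$. Then
$\E[\Delta_n^2]^{1/2}\leq c_D\,n^{-1/D}$ for all $n\geq1$.
\end{prop}
\begin{Proof}
Let $m$ be the uniform probability measure on $K$, and let
$\langle\cdot,\cdot\rangle_m$ and $\norm{\cdot}_m$ be the inner product and
norm of $L^2(K,m;\real^D)$. Since $m$ is centered and $|u|^2\leq2$ on $K$,
\begin{equation}
\label{four}
 \int_K|z-u|^2\,m(du)\leq4,\qquad z\in K.
\end{equation}
For $h$ as in the definition of $\Delta_n$, $z\in K$ and $0<s\leq1$, put
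$$
 h_s(z):=\int_Kh((1-s)z+su)\,m(du),\qquad
 \phi_{s,z}(u):=\frac{z-u}{s^{D+1}}\,{\bf1}_{(1-s)z+sK}(u).
$$
The substitution $u\mapsto(1-s)z+su$ maps $K$ into itself, multiplies
volumes by $s^D$, and multiplies $z-u$ by $s$. Hence
\begin{align*}
 \langle\nabla h,\phi_{s,z}\rangle_m
 &=\int_K\nabla h((1-s)z+su)\cdot(z-u)\,m(du)
 =-\frac{\partial}{\partial s}h_s(z),\\
 \norm{\phi_{s,z}}_m^2&=s^{-D}\int_K|z-u|^2\,m(du)\leq4s^{-D}.
\end{align*}
Take $r:=n^{-1/D}$ and $\Phi(z):=\int_r^1\phi_{s,z}\,ds$. Integration over
$s\in[r,1]$ yields
\begin{equation}
\label{linear}
 h_r(z)=\int_Kh\,dm+\langle\nabla h,\Phi(z)\rangle_m,\qquad
 \norm{\Phi(z)}_m\leq\int_r^\infty2s^{-D/2}\,ds=\frac{4r\sqrt n}{D-2}.
\end{equation}
By \eqref{four} we have $|h-h_r|\leq2r$ on $K$. Since $\nu_n$ vanishes on
constants and $\norm{\nabla h}_m\leq1$,
$$
 |\nu_n(h)|\leq4r+|\langle\nabla h,\nu_n(\Phi)\rangle_m|
 \leq4r+\norm{\nu_n(\Phi)}_m.
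$$
The right-hand side does not involve $h$, so it bounds $\Delta_n$.
Finally, $(z,u)\mapsto\Phi(z)(u)$ is bounded, measurable and not random.
Applying \eqref{var} for each $u$ and integrating against $m(du)$, we find
$$
 \E\big[\norm{\nu_n(\Phi)}_m^2\big]
 \leq\frac1n\int_K\norm{\Phi(z)}_m^2\,\rho(dz)
 \leq\Big(\frac{4r}{D-2}\Big)^2,
$$
and therefore $\E[\Delta_n^2]^{1/2}\leq4r+4r/(D-2)$.
\end{Proof}

\begin{prop}
\label{dep}
Let $D\geq3$. In both cases $a)$ and $b)$,
$$
 \E[|\egen|]\leq c_D\frac{\sqrt{1+M^2}}{n^{1/D}},\qquad n\geq1.
$$
\end{prop}
\begin{Proof}
Proposition~\ref{moments} gives $|\egen|\leq\sqrt{1+A^2}\,\Delta_n$, so by
the Cauchy--Schwarz inequality,
\begin{equation}
\label{cs}
 \E[|\egen|]\leq\sqrt{(1+M^2)\,\E[\Delta_n^2]}.
\end{equation}
Now apply Proposition~\ref{uniform}.
\end{Proof}

This completes the proof of \eqref{main1}--\eqref{main2}. The deviation
inequality is obtained as before.

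\begin{prop}
\label{dep2}
Let $D\geq3$. In both cases $a)$ and $b)$, with probability at least
$1-\zeta$,
$$
 |\egen|\leq(c_D+2)(1+M_\zeta)\Big(\frac1n\log\frac4\zeta\Big)^{1/D}.
$$
\end{prop}
\begin{Proof}
Put $\theta:=n^{-1}\log(4/\zeta)\geq1/n$. Since $|\egen|\leq(1+A)\Delta_n$,
by \eqref{tail} it suffices to show that
$\Delta_n\leq(c_D+2)\theta^{1/D}$ with probability at least $1-\zeta/2$.
If $\theta>1$, this follows from $\Delta_n\leq{\rm diam}\,K=2\sqrt2$.
If $\theta\leq1$, then \eqref{mcd} with $b=\sqrt2$ and
Proposition~\ref{uniform} give
$\Delta_n\leq c_Dn^{-1/D}+2\sqrt\theta\leq(c_D+2)\theta^{1/D}$ with
probability at least $1-\zeta/4$.
\end{Proof}

\section{Comparison of constants}
\label{sec:constants}

We check that the statements of \cite{np} follow from the above, writing
$C_1,\ldots,C_5$ and $C$ for the constants of that paper.

\subsubsection*{Bounds in expectation}

Our $M$ equals $C_1(w,T)$ in case $a)$ and $C_2(1,T)$ in case $b)$. Thus
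Proposition~\ref{indep} is \cite[Proposition~4.1]{np}, improved by a factor
of $2$.

\medskip

The bound of \cite[Proposition~5.1]{np}, stated for $D\geq5$, is
$\sqrt{(1+B)C}\,n^{-1/D}$, where
$$
 B=\begin{cases}
 2\kappa\din\,p_T^2\norm{w}_F^2+2(1-p_T)^2\norm{w}_F^4/\lambda^2
 &\text{in case $a)$,}\\[2pt]
 C_2(2,T)=6\kappa^2(\din^2+d^2)\,q_T^4&\text{in case $b)$,}
 \end{cases}
$$
and $C$ is an unspecified constant such that the mean square Wasserstein
distance from $\rho$ to the empirical measure is at most $Cn^{-2/D}$. In
both cases $M^2\leq B$, so Proposition~\ref{dep} gives this bound with
$C=c_D^2\leq(16/3)^2<29$. Any other admissible value of $C$ is covered by
\eqref{cs}, since integrating $|h(z)-h(z')|\leq|z-z'|$ against a coupling
shows that $\Delta_n$ is at most the Wasserstein distance of any order
$p\geq1$.

\medskip

In case $a)$, the value of $B$ above is the one produced by the proof in
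\cite{np}. The statement there prints $C_4(w,T)=B/\norm{w}_F$ instead. The
printed version follows from ours when $\norm{w}_F\leq1$, but it cannot
hold for all $w$. Indeed, take $T=k=n=1$, $\lambda=\eta(0)=1$,
$\sigma(t)=t$ and $l(y',y)=(y'_1-y_1)/\sqrt2$. Let $\rho$ be uniform on
$\{(\pm e_1,0)\}$, and let $w_{11}=a>0$ be the only nonzero entry of $w$.
Then $V(1)_{11}=\pm a/\sqrt2$ and $|\egen|=a^2/2$, which exceeds the
printed bound $\sqrt{(1+2a^3)C}$ for large $a$.

\subsubsection*{Deviation inequalities}

In case $a)$ we have $M_\zeta=C_3(w,\zeta,T)$, and in case $b)$,
$$
 M_\zeta\leq\frac{3\kappa}2\left(2+\frac{\din}d+\frac d{\dout}
 +\Big(\frac2d+\frac2{\dout}\Big)\log\frac4\zeta\right)q_T^2
 \leq C_5(\zeta,T).
$$
Hence Proposition~\ref{indep2} implies \cite[Proposition~4.2]{np}.
Likewise, Proposition~\ref{dep2} gives \cite[Proposition~5.2]{np}, whose
rate is $(cn/\log(2C/\zeta))^{-1/D}$, with $C=2$ and $c=(c_D+2)^{-D}$.
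Here we distinguish the two constants $c$ and $C$ of the tail bound in
\cite[Theorem~2]{fg}, which share the letter $C$ in \cite{np}.

\end{document}
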